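# Structure-Based Causality in Infinite Models: Causes and Blame Can Depend on Set Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pearl defined actual causality and later updated one clause of their definition. Aleksandrowicz, Chockler, Halpern, and Ivrii proved that, in finite binary models, the update raises the complexity of causality from NP to $D_2^P$. We study the update in models with infinitely many variables, where interventions may be infinite. With the minimality clause that Halpern and Pearl proposed for such models, causality is $\Pi^1_3$-complete for binary one-dimensional cellular models and the fixed effect "the alarm rings only finitely often". In one such model, a specific conjunction of initial conditions is a cause if and only if every real is constructible. No minimality clause that meets three basic requirements removes this dependence on set theory. By contrast, for computable binary models and arithmetical effects, the verdicts of the original definition and of Halpern's modified definition are absolute.

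Chockler and Halpern defined blame as expected responsibility. Under the updated definition, we give a cellular model and an infinite conjunction whose degree of blame exists for every Borel prior exactly when all $\boldsymbol{\Sigma}^1_3$ sets are Lebesgue measurable. That assertion is equiconsistent with an inaccessible cardinal. In another cellular model, the probability that a single event is a cause can consistently be 1, 0, or undefined.

## 1 Introduction

Counterfactual accounts of causation go back to Hume. The best-known one in computer science, due to Halpern and Pearl (HP), comes in three versions: the *original* definition (Halpern and Pearl 2001), the *updated* definition (Halpern and Pearl 2005), and the *modified* definition (Halpern 2015). The first two differ by a single quantifier over subsets.

Eiter and Lukasiewicz (2002) proved that original causality is NP-complete in finite binary models. Aleksandrowicz, Chockler, Halpern, and Ivrii (2014) determined the price of the extra quantifier: updated causality is $D_2^P$-complete, and it is $\Sigma_2^P$-complete for causes with one conjunct.

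One motivation for that work was the use of causality in verification (Beer et al. 2012). Reactive systems do not terminate, so their time-indexed causal models have infinitely many variables. In an appendix, Halpern and Pearl (2005) observe that minimal causes need not exist in infinite models. They tentatively suggest a weaker minimality clause, AC3′, and leave open whether the resulting definition is the right one. Infinite and temporal models have since been developed by Peters and Halpern (2021) and Gladyshev et al. (2025), among others.

We determine the complexity of the updated definition, with AC3′, for two finitely described kinds of infinite binary model. A *sequential* model is a finite circuit unrolled over time. A *cellular* model is a one-dimensional array of identical circuits unrolled over time. For cellular models we use just one effect, *Quiet*, which says that an alarm rings only finitely often. The first two rows below are known; the others are proved here.

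| Binary models | Question | Updated | Original or modified |
|---|---|---|---|
| finite | singleton cause | $\Sigma_2^P$-complete | in NP |
| finite | cause | $D_2^P$-complete | in $D^P$ |
| sequential, LTL effect | singleton cause | EXPSPACE-complete | in PSPACE |
| sequential, LTL effect | cause | 2EXPSPACE-complete | in EXPSPACE |
| cellular, effect Quiet | singleton cause | $\Sigma^1_2$-complete | in $\Sigma^1_1$ |
| cellular, effect Quiet | cause | $\Pi^1_3$-complete | in $\Pi^1_2$ |

The four new separations are unconditional. The last one also changes the nature of causal claims. By Shoenfield's theorem, a $\Pi^1_2$ statement is *absolute*: its truth value survives passage to an inner model or a forcing extension. A $\Pi^1_3$ statement need not be absolute. We construct a cellular model in which every endogenous variable is actually 0, and in which

> "$X_0=X_1=\cdots=0$ is a cause of Quiet" holds if and only if every real is constructible.

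Here the $X_i$ are initial conditions. This differs from the Gödelian incompleteness that affects any formalism able to simulate a Turing machine. Two universes of set theory can agree on all of arithmetic, and on the outcome of every intervention that they both contain, and still disagree about this causal claim.

One might suspect that AC3′ is at fault. We show that the dependence remains under every minimality clause satisfying three requirements, which in finite models characterize the usual one. Keeping ordinary minimality does not suffice either, since the question of whether a single event is *part* of a cause is then not absolute.

The quantitative notions inherit the problem. Chockler and Halpern (2004) define the degree of blame as the expectation of the degree of responsibility. We give a cellular model in which the existence of this expectation for all Borel priors has the consistency strength of an inaccessible cardinal. Under the original definition, the corresponding assertion is consistent relative to ZFC alone. Even for a one-conjunct cause, where minimality plays no role, ZFC need not determine the probability of causation.

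These results follow from a realization theorem: every upward-closed $\Sigma^1_2$ family of nonempty sets is the family of sets of initial conditions that satisfy AC1 and AC2 in some cellular model. From the finite reduction of Aleksandrowicz et al. we borrow two devices. Complementary pairs of variables record an existential choice, and subsets of the contingency range over a universal one. Their reduction places the whole computation in the effect. Our effect is fixed, so the equations must do the computing, although every intermediate variable is open to intervention. We handle this with monitors that resemble the tamper detection of Ishai et al. (2006).

Recurrence properties have long been known to lead into the analytical hierarchy (Harel 1986). Dependence on set theory has been found for automata on infinite words (Finkel 2009) and for learnability (Ben-David et al. 2019). Coenen et al. (2022), Finkbeiner and Siber (2023), and Carelli, Finkbeiner, and Siber (2025) study a different notion of cause on infinite traces, in which causes are temporal properties; that work also uses quantified temporal logics. We know of no earlier non-absoluteness result for actual causality.

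Our models are built for the purpose, and infinite interventions are essential to them. The results concern the definition, and make no claim that such models arise in practice.

Section 2 reviews the definitions, and Section 3 collects the background from logic. Section 4 treats causality, and Section 5 treats responsibility and blame. Two proofs are completed in the appendix.

## 2 Causal Models and Causality: A Review

### 2.1 Causal models

A *causal model* $M$ has countably many exogenous and endogenous variables. Throughout, all variables are binary. Each endogenous variable has an equation giving its value as a Boolean function of finitely many other variables. The resulting network is acyclic, and each variable has finitely many ancestors. The model is *computable* if an algorithm produces the equation of each variable.

A *context* $u$ assigns values to the exogenous variables, and a *world* assigns values to the endogenous ones. An *intervention* $W\leftarrow w$ replaces the equations of a possibly infinite set $W$ of endogenous variables by the constants $w$. A context and an intervention produce a unique world. If $M$ is computable, this world is a computable function of the two. The *actual world* is the one produced by the empty intervention. An *effect* $\varphi$ is a set of worlds.

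A *sequential model* has finitely many variables at each time $t\in\mathbb N$. Their equations mention only times $t$ and $t-1$, and are the same, up to translation, for all $t\ge1$.

A *cellular model* has finitely many variables at each *site* $(i,t)\in\mathbb N^2$, which represents cell $i$ at time $t$. Their equations mention only that site and the sites $(i-1,t-1)$, $(i,t-1)$, and $(i+1,t-1)$. Up to translation there are four kinds of site, according to whether $i=0$ and whether $t=0$. There is one exogenous variable $U_i$ at each site $(i,0)$, and a distinguished *alarm* variable $Y_t$ at each site $(0,t)$. We define

$$\mathrm{Quiet}:\qquad Y_t=1\text{ for only finitely many }t.$$

Violations of the liveness requirement "infinitely often $Y$" have exactly this form. When no context is mentioned, we use the all-zero context.

### 2.2 Causality

Fix $M$, $u$, and $\varphi$, and let $a$ be the actual world. We identify a set $C$ of endogenous variables with the conjunction stating that they have their actual values. The term "weak cause" is from Eiter and Lukasiewicz (2002).

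**Definition 2.1.** Under the updated definition, $C$ is a *weak cause* of $\varphi$ if the following hold.

**AC1.** $a\in\varphi$.

**AC2.** There are a set $W$ disjoint from $C$, a setting $w$ of $W$, and a setting $x'$ of $C$ such that

- (a) the world produced by $C\leftarrow x',\ W\leftarrow w$ is not in $\varphi$;
- (b) for every $W'\subseteq W$ and every $Z'$ disjoint from $C\cup W$, the world produced by $C\leftarrow a,\ W'\leftarrow w,\ Z'\leftarrow a$ is in $\varphi$.

Settings are restricted to the indicated variables. We call $(W,w,x')$ a *witness*, and we call the worlds in (b) its *tests*.

The original definition requires (b) only for $W'=W$. The modified definition requires $w$ to agree with $a$, which makes (b) automatic. Unless we say otherwise, we use the updated definition. Under all three, the empty set is not a weak cause.

A weak cause is a *minimal cause* if it satisfies

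**AC3.** No strict subset of $C$ is a weak cause.

Minimal causes may fail to exist, as a variant of Halpern and Pearl's example shows. Take the equations $D_t=0$ and $Y_t=D_t$. Every infinite set of variables is a weak cause of Quiet, and no finite set is. Their remedy is the following.

**Definition 2.2.** A weak cause $C$ is a *cause* if it satisfies

**AC3′.** Every weak cause strictly included in $C$ strictly includes another weak cause.

Equivalently, no strict subset of $C$ is a minimal cause. For finite $C$, AC3 and AC3′ coincide. For singletons, both hold automatically.

## 3 Relevant Complexity Classes and Set Theory

We identify subsets of $\mathbb N$ with infinite binary sequences and call them *reals*. A relation is *arithmetical* if it is definable using only quantifiers over numbers. It is $\Pi^0_2$ if it has the form $\forall n\exists m\,D$ with $D$ decidable.

A relation is $\Sigma^1_k$ if it is defined by $k$ alternating blocks of quantifiers over reals, the first existential, followed by an arithmetical condition. Complements of such relations are $\Pi^1_k$. In analogy with $D_2^P$, we write $D^1_2$ for the class of intersections of a $\Sigma^1_2$ set and a $\Pi^1_2$ set. Completeness for these classes is under computable many-one reductions. The boldface classes allow a real parameter. See Moschovakis (2009) for background.

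The next two lemmas are standard, and both constructions are effective.

**Lemma 3.1.** *Every $\Sigma^1_2$ relation has the form $\exists\beta\,\forall\gamma\,\neg R$, where $\beta,\gamma$ range over reals and $R$ is $\Pi^0_2$.*

**Proof:** By Kleene's normal form, a $\Pi^1_1$ relation can be written as $\forall g\in\mathbb N^{\mathbb N}\,\exists n\,D$, with $D$ a decidable condition on initial segments of length $n$. An infinite set $\gamma$ codes a function $g$ by the lengths of its gaps. Let $R$ say that $\gamma$ is infinite and that $D$ fails on every initial segment that $\gamma$ codes. ∎

**Lemma 3.2.** *Let $\Gamma$ be finite and let $B\subseteq\Gamma^{\mathbb N}$ be $\Pi^0_2$. There is a nearest-neighbor cellular automaton on $\mathbb N$, with a finite state set including $\Gamma$, a separate rule for cell 0, and a set $F$ of states, with the following property. Started from $\sigma\in\Gamma^{\mathbb N}$, cell 0 is in $F$ infinitely often iff $\sigma\in B$.*

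**Proof:** Write $B$ as $\forall n\exists m\,D$. A one-tape Turing machine, with $\sigma$ on a read-only track, searches for a suitable $m$ for $n=0,1,2,\dots$ in turn. After each success it visits cell 0 and signals once. Simulate the machine by a cellular automaton in the usual way, with the rule for cell 0 creating the head in the first step. ∎

Let $L$ be Gödel's constructible universe. Lebesgue measure on the reals means the fair-coin measure, and measurability always refers to the completion of a measure. We use the following facts; see also Jech (2003) and Bartoszyński and Judah (1995).

**F1.** A $\Sigma^1_2$ or $\Pi^1_2$ statement has the same truth value in the universe, in every inner model containing its parameters, and in every forcing extension (Shoenfield 1961).

**F2.** The set of constructible reals is $\Sigma^1_2$. In $L$ it contains every real. After adding a Cohen real to $L$ it is null. After adding a random real to $L$ it is not measurable.

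**F3.** Martin's axiom with the negation of the continuum hypothesis, $\mathrm{MA}+\neg\mathrm{CH}$, is consistent relative to ZFC. It implies that all $\boldsymbol\Sigma^1_2$ sets are Lebesgue measurable (Martin and Solovay 1970).

**F4.** ZFC with "all $\boldsymbol\Sigma^1_3$ sets are Lebesgue measurable" is equiconsistent with ZFC with "there is an inaccessible cardinal" (Solovay 1970; Shelah 1984).

**F5.** If all $\boldsymbol\Sigma^1_k$ sets are Lebesgue measurable, they are measurable for every Borel probability measure. This follows by removing the atoms and applying the measure isomorphism theorem (Kechris 1995, Theorem 17.41).

Finally, QPTL extends linear temporal logic (LTL) with quantifiers over propositions, each ranging over infinite binary sequences.

**F6.** Truth of prenex QPTL sentences with quantifier blocks $\exists$, $\exists\forall$, and $\exists\forall\exists$ is complete for PSPACE, EXPSPACE, and 2EXPSPACE, respectively (Sistla, Vardi, and Wolper 1987).

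## 4 Complexity for the Updated HP Definition

We begin with upper bounds. Call a combination of definition and effect *tame* if

- the definition is the original or the modified one, and the effect is arithmetical; or
- the definition is the updated one, and the effect is $\Pi^0_2$.

The effects "the alarm never rings", "the alarm rings", and "the alarm rings infinitely often" are all $\Pi^0_2$. Quiet is not.

**Theorem 4.1.** *Let $M$ be a computable binary model and let $\varphi$ be arithmetical. Put $k=1$ in the tame cases and $k=2$ otherwise. As relations of the context and the candidate,*

1. *being a weak cause is $\Sigma^1_k$;*
2. *belonging to a minimal cause is $\Sigma^1_{k+1}$;*
3. *being a cause is $\Pi^1_{k+1}$.*

*The defining formulas are uniform in $M$. In the tame cases, all three relations are absolute.*

**Proof:** Definition 2.1 has the form "there is a witness such that for all $W'$ and $Z'$ an arithmetical condition holds". This gives $\Sigma^1_2$. Under the modified definition the universal quantifier disappears.

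For the original definition we adapt a normal form of Eiter and Lukasiewicz (2002). Given a witness, let $s$ be the world in AC2(a). Let $Z'$ consist of the variables outside $C\cup W$ on which $s$ agrees with $a$. Let $r$ be the world produced by $C\leftarrow a,\ W\leftarrow w,\ Z'\leftarrow a$. Then $r\in\varphi$.

Let $W^+$ consist of all variables outside $C$ on which $r$ and $s$ agree. It includes $W\cup Z'$. Hence $C\leftarrow x',\ W^+\leftarrow s$ produces $s$, and $C\leftarrow a,\ W^+\leftarrow s$ produces $r$. A variable $V\notin C\cup W^+$ satisfies $r(V)\ne s(V)\ne a(V)$, so $r(V)=a(V)$.

Thus a weak cause has a triple $(W,w,x')$ satisfying AC2(a) for which the world produced by $C\leftarrow a,\ W\leftarrow w$ lies in $\varphi$ and agrees with $a$ outside $W$. Conversely, any such triple is a witness, since the interventions $Z'\leftarrow a$ change nothing. This condition on triples is arithmetical, which gives $\Sigma^1_1$.

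Now consider the updated definition with $\varphi=\bigcap_nO_n$, where the $O_n$ are uniformly effectively open. A test is a computable function of the context, $C$, the witness, and $(W',Z')$. The pairs $(W',Z')$ form a compact space. So all tests lie in $O_n$ iff, for some $m$, every choice of the first $m$ bits of $(W',Z')$ lets us verify membership within $m$ steps. Hence AC2(b) is arithmetical, which again gives $\Sigma^1_1$.

By part 1, being a minimal cause is the conjunction of a $\Sigma^1_k$ and a $\Pi^1_k$ condition. Part 2 adds an existential quantifier over sets, and AC3′ adds a universal one. Absoluteness follows from F1. ∎

Our lower bounds for cellular models all come from the next theorem. For $T\subseteq\mathbb N$, write $X_T=\{X_i:i\in T\}$, and similarly for other letters.

**Theorem 4.2 (Realization).** *Let $\mathcal A$ be a $\Sigma^1_2$ set of pairs $(u,T)$ of reals. Suppose that each section $\mathcal A_u$ is closed under supersets and omits $\emptyset$. From a definition of $\mathcal A$ we can compute a cellular model with variables $X_i$ at $(i,0)$ and $D_t$ at $(0,t)$, all having the constant equation 0, such that the following hold in every context $u$ for the effect Quiet.*

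1. *Every endogenous variable is actually 0.*
2. *$X_T$ is a weak cause iff $T\in\mathcal A_u$.*
3. *The minimal causes that meet $X_{\mathbb N}\cup D_{\mathbb N}$ are exactly the sets $X_T$ with $T$ minimal in $\mathcal A_u$.*
4. *$X_{\mathbb N}\cup D_{\mathbb N}$ is a weak cause with a witness in which $W=\emptyset$.*

**Proof outline:** Write $\alpha\in\mathcal A_u$ as $\exists\beta\forall\gamma\,\neg R$. A witness for $X_T$ is forced to record $\alpha$ and $\beta$ in registers, and to fill a further register with ones. The subsets of that register range over all $\gamma$. A local lock prevents the witness from changing any $X_i$ outside the candidate, which enforces $\alpha\subseteq T$.

An automaton that is dormant in the actual world evaluates $R$. Setting one of its variables to 0 can only silence it. Setting one to 1 fails a test, because a monitor then rings the alarm forever. Appendix A gives the full proof. ∎

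We next choose a family whose minimal members are the counterexamples to a $\Pi^1_3$ statement. Let $\theta(u,\delta)$ be $\Sigma^1_2$. Put $N=\{3n:n\in\mathbb N\}$ and

$$[\delta]=\{3n+1:n\in\delta\}\cup\{3n+2:n\notin\delta\}.$$

Let $T\in\mathcal A_u$ iff there is a $\delta$ with $[\delta]\subseteq T$ such that

$$N\subseteq T\qquad\text{or}\qquad\big(T\cap N\text{ is infinite and }\theta(u,\delta)\big).\tag{1}$$

This family meets the hypotheses of Theorem 4.2. Call the resulting model $M_\theta$.

**Lemma 4.3.** *In $M_\theta$, with context $u$ and effect Quiet, the following are equivalent:*

1. *$\theta(u,\delta)$ holds for all $\delta$;*
2. *$X_{\mathbb N}$ is a cause;*
3. *$X_{\mathbb N}\cup D_{\mathbb N}$ is a cause;*
4. *$X_0$ belongs to no minimal cause.*

**Proof:** We claim that the minimal members of $\mathcal A_u$ are the sets $[\delta]\cup N$ with $\neg\theta(u,\delta)$.

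Let $T$ be minimal, and let $\delta$ show that $T\in\mathcal A_u$. In either case of (1), $T\cap N$ is infinite. If $\theta(u,\delta)$ held, we could delete an element of $T\cap N$ and stay in $\mathcal A_u$. So $\theta(u,\delta)$ fails and $N\subseteq T$. Minimality gives $T=[\delta]\cup N$.

Conversely, suppose that $\theta(u,\delta)$ fails. The only set of the form $[\delta']$ included in $[\delta]\cup N$ is $[\delta]$. So a subset of $[\delta]\cup N$ that lies in $\mathcal A_u$ must include both $[\delta]$ and $N$. This proves the claim.

Each minimal member contains 0 and is a strict subset of $\mathbb N$. Both $X_{\mathbb N}$ and $X_{\mathbb N}\cup D_{\mathbb N}$ are weak causes. By Theorem 4.2(3), each of the four statements therefore says that $\mathcal A_u$ has no minimal member. ∎

**Theorem 4.4.** *Given a cellular model, with the all-zero context and the effect Quiet, deciding under the updated definition*

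1. *whether $\{X_0\}$ is a cause is $\Sigma^1_2$-complete;*
2. *whether $\{X_0,X_1\}$ is a cause is $D^1_2$-complete;*
3. *whether $X_{\mathbb N}$ is a cause is $\Pi^1_3$-complete;*
4. *whether $X_0$ belongs to a minimal cause is $\Sigma^1_3$-complete.*

**Proof:** Membership follows from Theorem 4.1. For hardness, let $\eta$ and $\eta'$ be $\Sigma^1_2$ sentences.

For part 1, realize the family of all $T$ such that $0\in T$ and $\eta$ holds. For part 2, realize the family defined by

$$(\{0,1\}\subseteq T\wedge\eta)\ \vee\ (0\in T\wedge\eta').$$

The set $\{0,1\}$ is a minimal member iff $\eta\wedge\neg\eta'$. Parts 3 and 4 follow from Lemma 4.3. ∎

The first two parts mirror the finite classification. The last two lie beyond the reach of F1, and lead to our main results.

**Theorem 4.5.** *There is a cellular model for which ZFC proves the equivalence of the following, under the updated definition:*

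- *$X_{\mathbb N}$ is a cause of Quiet;*
- *$X_0$ belongs to no minimal cause of Quiet;*
- *every real is constructible.*

*Both causal statements are thus true in $L$ and false after adding a Cohen real. If ZFC is consistent, it decides neither.*

**Proof:** Apply Lemma 4.3 with $\theta(u,\delta)$ saying that $\delta\in L$, which is $\Sigma^1_2$ by F2. The model is a finite object computed from this formula, and the lemma is proved in ZFC. ∎

We now show that changing the minimality clause does not help.

**Definition 4.6.** A *minimality clause* is a formula $\kappa$ of set theory selecting certain sets of variables, the *$\kappa$-causes*, such that ZFC proves the following for cellular models and the effect Quiet.

- **M1.** Every $\kappa$-cause is a weak cause.
- **M2.** Every weak cause includes a $\kappa$-cause.
- **M3.** No $\kappa$-cause strictly includes a minimal cause.

In a finite model, these requirements force the $\kappa$-causes to be exactly the minimal causes. In infinite models AC3 can violate M2, while AC3′ satisfies all three. We place no bound on the complexity of $\kappa$.

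**Theorem 4.7.** *There is one cellular model such that, under the updated definition and for every minimality clause $\kappa$, ZFC proves the following. If some real is not constructible, then the $\kappa$-causes of Quiet included in $X_{\mathbb N}$ according to $L$, and those according to the full universe, form two nonempty disjoint families.*

**Proof:** Identify $\mathbb N$ computably with $\mathbb N\times\mathbb N\times\{0,1\}$. For a nonempty finite sequence $\vec\delta=(\delta_0,\dots,\delta_k)$ of reals, put

$$T(\vec\delta)=\{(j,n,\delta_j(n)):j\le k,\ n\in\mathbb N\}\ \cup\ \{(j,n,b):j>k,\ n\in\mathbb N,\ b\in\{0,1\}\}.$$

Comparing the sets for each $j$ shows that $T(\vec\delta')\subseteq T(\vec\delta)$ iff $\vec\delta'$ extends or equals $\vec\delta$.

Call a sequence *legal* if all its entries, except possibly the last, are constructible. Let $\mathcal A$ consist of the supersets of the sets $T(\vec\delta)$ with $\vec\delta$ legal. By F2 this family is $\Sigma^1_2$, so Theorem 4.2 realizes it. Its minimal members correspond to the legal sequences with no proper legal extension. These are the legal sequences whose last entry is not constructible.

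The set $X_{\mathbb N}$ is a weak cause both in $L$ and in the full universe. By M2, both families in the statement are nonempty. The $\kappa$-causes according to $L$ are elements of $L$.

Now suppose that a nonconstructible real exists, and let $X_T$ be a $\kappa$-cause in the full universe. By M1, $T$ includes $T(\vec\delta)$ for some legal $\vec\delta$. After appending a nonconstructible real if necessary, we may assume that the last entry of $\vec\delta$ is not constructible. Then $X_{T(\vec\delta)}$ is a minimal cause, so M3 gives $T=T(\vec\delta)$. The last entry of $\vec\delta$ is computable from $T$, and therefore $T\notin L$. ∎

So in this model, adding a single new real to $L$ overturns every positive verdict about sets of the $X_i$. In the tame cases, Theorem 4.1 shows that AC3′ gives absolute verdicts.

For finite-state systems everything is decidable, but the update still costs an exponential.

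**Theorem 4.8.** *Consider binary sequential models with LTL effects, where the context and the candidate are explicitly given ultimately periodic words. Under the updated definition, singleton causality is EXPSPACE-complete and causality is 2EXPSPACE-complete. Under the original and modified definitions, these problems are in PSPACE and EXPSPACE, respectively.*

**Proof outline:** The quantifier counts of Theorem 4.1 carry over to QPTL. For hardness we use the construction behind Theorem 4.2 without the automaton, since an LTL effect can express $R$ directly. Appendix B gives the full proof. ∎

## 5 Responsibility and Blame

We now fix the model and put a Borel probability measure $\Pr$ on contexts.

### 5.1 Probability of causation

The *probability of causation* of $C$ is the measure of the set of contexts in which $C$ is a cause, provided that this set is measurable. The next result concerns a singleton, so it involves no choice of minimality clause.

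**Theorem 5.1.** *There is a cellular model in which, under the updated definition, $X_0=0$ is a cause of Quiet in context $u$ iff $u$ is constructible. Let the $U_i$ be independent fair coins. If ZFC is consistent, then it is consistent with each of the following: the probability of causation is 1; it is 0; it is undefined.*

**Proof:** Apply Theorem 4.2 to $\{(u,T):0\in T\text{ and }u\in L\}$, and use the three cases of F2. ∎

### 5.2 Blame

We use the definitions of Chockler and Halpern (2004), as extended to conjunctions by Aleksandrowicz et al. (2014).

The *degree of responsibility* of $C$ is 0 if $C$ is not a cause. Otherwise it is $1/(k+1)$, where $k$ is the least number of variables of $W$ given non-actual values by a witness. We read this as 0 if $k$ is infinite.

The *degree of blame* of $C\leftarrow x$ is the $\Pr$-expectation of the degree of responsibility of $C$ in the model obtained by that intervention. It *exists* if the degree of responsibility is a measurable function of the context.

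**Theorem 5.2.** *There is a cellular model for which ZFC proves the equivalence of the following, under the updated definition and for the effect Quiet.*

1. *The degree of blame of setting $X_{\mathbb N}\cup D_{\mathbb N}$ to 0 exists for every Borel probability measure on contexts.*
2. *The probability that $X_0$ belongs to a minimal cause exists for every such measure.*
3. *Every $\boldsymbol\Sigma^1_3$ set is Lebesgue measurable.*

*Over ZFC, each is equiconsistent with the existence of an inaccessible cardinal.*

**Proof:** Write $b\oplus c$ for the real that interleaves $b$ and $c$. Let $H$ be a universal $\Pi^1_3$ set, so that the sections $H_b=\{c:b\oplus c\in H\}$ are exactly the $\boldsymbol\Pi^1_3$ sets. Write $H=\{u:\forall\delta\,\theta(u,\delta)\}$ with $\theta$ in $\Sigma^1_2$, and take the model $M_\theta$.

The intervention in statement 1 leaves the model unchanged, because those variables already have the equation 0. By Lemma 4.3 and Theorem 4.2(4), the degree of responsibility is 1 on $H$ and 0 elsewhere. The event in statement 2 is the complement of $H$. Thus both statements say that $H$ is measurable for every Borel probability measure.

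By F5, statement 3 implies this. Conversely, fix $b$, and let $\Pr$ be the distribution of $b\oplus c$ for a fair-coin sequence $c$. Then $H$ is $\Pr$-measurable iff $H_b$ is Lebesgue measurable. As $b$ is arbitrary, statement 3 follows. The final assertion is F4. ∎

Neither phenomenon occurs in the tame cases.

**Theorem 5.3.** *Let $M$ be a computable binary model, and consider a tame case.*

1. *The probability of causation of a singleton exists for every Borel probability measure. Its value for fair coins is absolute.*
2. *Under $\mathrm{MA}+\neg\mathrm{CH}$, the degree of blame of every intervention exists for every Borel probability measure.*

**Proof:** For part 1, the relevant set $A$ of contexts is $\Sigma^1_1$ by Theorem 4.1, so it is measurable by Lusin's theorem on analytic sets. Its Lebesgue measure is below a rational $q$ iff some open set of measure below $q$ includes $A$. This is a $\Sigma^1_2$ statement, so F1 applies.

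For part 2, apply Theorem 4.1 with the intervention as a real parameter. The degree of responsibility is at least $1/(k+1)$ iff $C$ is a cause and has a witness with at most $k$ changes. The first condition is $\boldsymbol\Pi^1_2$. The second is $\boldsymbol\Sigma^1_2$ directly from the definition. Both define measurable sets by F3 and F5. ∎

## A Proof of Theorem 4.2

We first realize the family in a simple model with a complicated effect. We then move the work from the effect into the equations.

### A.1 The core

Let $I$ be a nonempty countable set, and let $R(\alpha,\beta,\gamma)$ be any relation on subsets of $I$. Define

$$\mathcal A(R)=\{T\subseteq I:\ \exists\alpha\,\exists\beta\ [\,\emptyset\ne\alpha\subseteq T\ \wedge\ \forall\gamma\,\neg R(\alpha,\beta,\gamma)\,]\}.$$

For each $i\in I$, the *core model* has

- *roots* $X_i,S_i,G_i,P^1_i,\dots,P^5_i$, each with the constant equation 0;
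- a *lock* $K_i$, with the equation $K_i=S_i\wedge\neg X_i$.

All variables are actually 0. In a given world, a letter without its subscript denotes the set of indices at which that variable is 1.

A world has a *fault at $i$* if it satisfies

$$f_i:=(S_i\wedge\neg K_i)\ \vee\ \big(G_i\wedge(P^1_i\vee\dots\vee P^5_i)\big).$$

It is *armed* if $S=I$, $P^2=I\setminus P^1$, and $P^4=I\setminus P^3$. It is *bad* if it has a fault, or if it is armed and satisfies at least one of

- **(B1)** $P^5=I$ and $\emptyset\ne P^1\subseteq X$;
- **(B2)** $R(P^1,P^3,P^5)$.

The effect is that the world is not bad. It holds in the actual world.

**Lemma A.1.** *In the core model:*

1. *each $S_i$, $G_i$, and $P^k_i$ is a weak cause by itself;*
2. *a set $C\subseteq X_I\cup K_I$ is a weak cause iff $C=X_T$ for some $T\in\mathcal A(R)$.*

**Proof:** For part 1, use the contingency $K_i\leftarrow0$ for $S_i$, the contingency $P^1_i\leftarrow1$ for $G_i$, and the contingency $G_i\leftarrow1$ for $P^k_i$. In each case, setting the candidate to 1 creates a fault. In a test, all variables are 0 except possibly the one $P^1_i$ or $G_i$ in the contingency. Such a world is not bad.

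For part 2, first let $\alpha$ and $\beta$ show that $T\in\mathcal A(R)$. Let $W$ consist of all the $S$-, $K$-, and $P$-variables, and let $w$ be given by

$$S=K=P^5=I,\qquad(P^1,P^2,P^3,P^4)=(\alpha,\ I\setminus\alpha,\ \beta,\ I\setminus\beta).$$

Let $x'$ set all of $X_T$ to 1. The resulting world is armed and satisfies (B1), so AC2(a) holds.

In any test we have $X=G=\emptyset$. Each $K_i$ is either set to 1 or follows its equation, in which case it equals $S_i$. So there is no fault. Each $P^k$ is a subset of its value under $w$. If the test is armed, the complementarity conditions therefore force $P^1=\alpha$ and $P^3=\beta$. Then (B1) fails because $X=\emptyset$, and (B2) fails by the choice of $\beta$. So AC2(b) holds.

Conversely, let $(W,w,x')$ be a witness for $C\subseteq X_I\cup K_I$, and let $s$ be the bad world in AC2(a). Call a variable *raised* if it lies in $W$ and $w$ gives it the value 1. Every root outside $C$ that is 1 in $s$ is raised. A test may set any raised variable to 1, and any other variable to 0.

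Suppose that $S_i=1$ in $s$, so that $S_i$ is raised. We draw two conclusions.

- *$K_i$ is raised.* Otherwise some test sets $S_i$ to 1 and $K_i$ to 0, and has a fault. In particular, $K_i\notin C$, and $K_i=1$ in $s$.
- *If $X_i=1$ in $s$, then $X_i\in C$.* Otherwise $X_i$ is raised. In the test with $W'=\{S_i,X_i\}$ and $Z'=\emptyset$, the equation for $K_i$ gives 0, so there is a fault.

Also, $G_i$ and $P^k_i$ are never both 1 in $s$. If they were, both would be raised, and some test would have a fault.

It follows that $s$ has no fault. Since it is bad, it is armed, and so $S=I$ in $s$. The two conclusions now show that $C=X_T$ for some $T$, and that $X\subseteq T$ in $s$.

Let $\alpha,\beta,\gamma_0$ be the values of $P^1,P^3,P^5$ in $s$. For $\gamma\subseteq\gamma_0$, let $W'$ consist of all the $S_i$, the variables of $P^1,\dots,P^4$ that are 1 in $s$, and the $P^5_i$ with $i\in\gamma$. With $Z'=\emptyset$, this gives an armed test in which $(P^1,P^3,P^5)=(\alpha,\beta,\gamma)$. Tests are not bad, so

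$$\neg R(\alpha,\beta,\gamma)\quad\text{for all }\gamma\subseteq\gamma_0.\tag{2}$$

Taking $\gamma=\gamma_0$ shows that $s$ does not satisfy (B2). Hence it satisfies (B1), so $\gamma_0=I$ and $\emptyset\ne\alpha\subseteq T$. By (2), $T\in\mathcal A(R)$. ∎

### A.2 The cellular model

Let $\mathcal A$ be as in Theorem 4.2. By Lemma 3.1, there is a relation $R_u(\alpha,\beta,\gamma)$, which is $\Pi^0_2$ in all four arguments, such that

$$\alpha\in\mathcal A_u\iff\exists\beta\,\forall\gamma\,\neg R_u(\alpha,\beta,\gamma).$$

Since $\mathcal A_u$ is closed under supersets and omits $\emptyset$, we have $\mathcal A(R_u)=\mathcal A_u$. Take the core with $I=\mathbb N$, and place the variables of index $i$ at site $(i,0)$. In context $u$, badness is defined using $R_u$.

Let $\sigma_i$ be the tuple of values of $(U_i,X_i,S_i,P^1_i,\dots,P^5_i)$. Let $\Gamma$ be the set of such tuples whose $S$-component is 1. Let $B\subseteq\Gamma^{\mathbb N}$ consist of the sequences that are armed and satisfy (B1) or (B2). Then $B$ is $\Pi^0_2$, and the core is bad iff it has a fault or $\sigma\in B$.

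Take the automaton for $B$ from Lemma 3.2. Write $\rho$ for its rule and $\rho_0$ for the rule of cell 0. For each state $q$ and site $(i,t)$, add a variable $Q^q_{i,t}$ with the equation $Q^q_{i,t}=g^q_{i,t}$. The formula $g^q_{i,0}$ says that $q\in\Gamma$ and $\sigma_i=q$. For $t\ge1$ and $i\ge1$,

$$g^q_{i,t}=\bigvee_{\rho(b,c,d)=q}\big(Q^b_{i-1,t-1}\wedge Q^c_{i,t-1}\wedge Q^d_{i+1,t-1}\big),\qquad g^q_{0,t}=\bigvee_{\rho_0(c,d)=q}\big(Q^c_{0,t-1}\wedge Q^d_{1,t-1}\big).$$

The *monitor* at $(i,t)$ is the formula

$$m_{i,t}=\bigvee_q\big(Q^q_{i,t}\wedge\neg g^q_{i,t}\big).$$

Here $f$, $g$, and $m$ abbreviate formulas; they are not variables. Finally, add error variables $E_{i,t}$ at all sites, and variables $D_t,Y_t$ at $(0,t)$, with the equations

$$E_{i,0}=f_i\vee m_{i,0},\qquad E_{i,t}=E_{i,t-1}\vee E_{i+1,t-1}\vee m_{i,t}\quad(t\ge1),$$

$$D_t=0,\qquad Y_t=D_t\vee E_{0,t}\vee\bigvee_{q\in F}Q^q_{0,t}.$$

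This is a cellular model $M$, computable from the definition of $\mathcal A$. In the actual world every $S_i$ is 0, so no $\sigma_i$ lies in $\Gamma$, and all endogenous variables are 0. This proves part 1 of the theorem.

We will use the following consequence of the equations.

**(∗)** If $E_{i,t}=1$, and the intervention touches no later $E$-variable and only finitely many $Y$-variables, then Quiet fails.

Indeed, $E_{0,t'}=1$ for all $t'\ge t+i$.

**Lemma A.2.** *Consider a context and an intervention in $M$.*

1. *Suppose that the intervention sets no $Q$- or $E$-variable to 1, and sets only finitely many $D$- and $Y$-variables to 1. If Quiet fails, then the core is bad.*
2. *Suppose that the intervention touches no $Q$- or $E$-variable and only finitely many $Y$-variables. If the core is bad, then Quiet fails.*

**Proof:** For part 1, we have $Q^q_{i,t}\le g^q_{i,t}$ everywhere, so all monitors are false. If the core has a fault, we are done. Otherwise all $E$-variables are 0. Since Quiet fails, there are infinitely many $t$ with $Q^q_{0,t}=1$ for some $q\in F$.

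For each such $t$, tracing the equations backward shows that some $Q$-variable is 1 at every site $(i,0)$ with $i\le t$. Hence $\sigma\in\Gamma^{\mathbb N}$. By induction on $t$, if $Q^q_{i,t}=1$, then cell $i$ is in state $q$ at time $t$ in the run from $\sigma$. So cell 0 is in $F$ infinitely often, and $\sigma\in B$.

For part 2, a fault at $i$ gives $E_{i,0}=1$, and (∗) applies. If $\sigma\in B$, then the $Q$-variables describe the run from $\sigma$ exactly, so the alarm rings infinitely often. ∎

**Lemma A.3.** *Fix a context.*

1. *Every weak cause in the core is a weak cause of Quiet in $M$.*
2. *Let $C$ be a weak cause of Quiet in $M$ that contains no $Q$- or $E$-variable and only finitely many $D$- and $Y$-variables. Then the core variables of $C$ form a weak cause in the core.*

**Proof:** The equations of the core mention only core variables. So the core of a world depends only on the restriction of the intervention to the core.

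For part 1, use the same witness. AC2(a) follows from Lemma A.2(2). A test in $M$ restricts to a test in the core, and sets variables outside the core only to 0. It therefore satisfies Quiet, by Lemma A.2(1).

For part 2, fix a witness for $C$. Suppose that it raises a $Q$- or $E$-variable $V$ at a site $(i,t)$. Consider the test with $W'=\{V\}$ and $Z'=\emptyset$. If $V=Q^q_{i,t}$, then all core variables and all earlier $Q$-variables are 0, so $g^q_{i,t}$ is false and the monitor is true. Thus $E_{i,t}=1$ whichever kind of variable $V$ is. By (∗), this contradicts AC2(b).

The witness cannot raise infinitely many $Y$-variables either, since the test that sets them violates Quiet. The same holds for $D$-variables, because $C$ contains only finitely many $Y_t$.

Hence Lemma A.2(1) applies to the intervention in AC2(a), and the core of that world is bad. So the restriction of the witness to the core satisfies AC2(a).

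Each test of the restricted witness extends to a test in $M$ that touches no variable outside the core except those of $C$. That test satisfies Quiet, so its core is not bad, by Lemma A.2(2). This gives AC2(b). ∎

We can now finish the proof of Theorem 4.2. Part 2 follows from Lemmas A.1(2) and A.3.

If $W=\emptyset$, every test is the actual world, so AC2(b) is automatic. Setting $X_{\mathbb N}\cup D_{\mathbb N}$ to 1 rings the alarm forever, which gives part 4. For the same reason, every infinite set of $D$- and $Y$-variables is a weak cause. So is each single $Q$- or $E$-variable, since setting it to 1 violates Quiet, as in the proof of Lemma A.3(2). Each single $S$-, $G$-, or $P$-variable is a weak cause by Lemmas A.1(1) and A.3(1).

For part 3, let $C$ be a minimal cause that meets $X_{\mathbb N}\cup D_{\mathbb N}$. By minimality, $C$ contains no $Q$-, $E$-, $S$-, $G$-, or $P$-variable. It contains only finitely many $D$- and $Y$-variables, since otherwise it would strictly include an infinite set of them.

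By Lemmas A.3(2) and A.1(2), the core variables of $C$ form a set $X_T$ with $T\in\mathcal A_u$. This set is a weak cause in $M$, so $C=X_T$. Finally, by part 2, $X_T$ is a minimal cause exactly when $T$ is minimal in $\mathcal A_u$. ∎

## B Proof of Theorem 4.8

**Membership.** Represent a world, or a set of variables, by one proposition for each variable of a time step. The statement that a given world is produced by a given context and intervention is then an LTL formula of polynomial size. That world is unique, so it can be quantified either existentially or universally.

The same is true of an explicitly given word $vz^\omega$. An LTL formula lists its first $|v|+|z|$ letters, and states that from position $|v|$ on, each letter equals the one $|z|$ steps later.

Being a weak cause is therefore expressed by an $\exists\forall$ QPTL formula $\mathrm{WC}(C)$ of polynomial size. Under the modified definition, an $\exists$ formula suffices. The normal form in the proof of Theorem 4.1 gives an $\exists$ formula for the original definition as well.

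Being a cause is expressed by

$$\mathrm{WC}(C)\ \wedge\ \forall C'\subsetneq C\,\big(\mathrm{WC}(C')\rightarrow\exists C''\subsetneq C'\ \mathrm{WC}(C'')\big).$$

This has a prenex form with blocks $\forall\exists\forall$ for the updated definition, and $\forall\exists$ for the other two. All the upper bounds follow from F6 and the closure of these space classes under complement.

**Hardness.** Take the core of Appendix A.1 with $I=\{1,\dots,m\}\times\mathbb N$, and read the second coordinate as time. This is a sequential model with $9m$ variables per step. A subset $\alpha$ of $I$ is a tuple $\alpha_1,\dots,\alpha_m$ of propositions. If $R$ is an LTL formula, then "not bad" is an LTL formula of size polynomial in $m$ and $|R|$.

Given a sentence $\exists\beta\forall\gamma\,\psi$, pad both blocks to $m$ propositions and take $R=\neg\psi$. Then $\mathcal A(R)$ contains all nonempty sets if the sentence is true, and is empty otherwise. By Lemma A.1, $\{X_{(1,0)}\}$ is a cause iff the sentence is true. By F6, singleton causality is EXPSPACE-hard.

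Given a sentence $\forall\delta_1\cdots\forall\delta_r\,\exists\beta\,\forall\gamma\,\psi$ with $r\ge1$, pad the last two blocks to $m\ge2r+1$ propositions. Let $\neg R$ be the LTL formula

$$\Box\bigwedge_{j\le r}(\alpha_j\leftrightarrow\neg\alpha_{r+j})\ \wedge\ \Big(\Box\,\alpha_{2r+1}\ \vee\ \big(\Box\Diamond\,\alpha_{2r+1}\wedge\psi(\alpha_1,\dots,\alpha_r,\beta,\gamma)\big)\Big).$$

Then $\mathcal A(R)$ is the family defined by (1), with the following dictionary: the first $2r$ tracks hold $[\delta]$, track $2r+1$ is $N$, and $\theta$ is $\exists\beta\forall\gamma\,\psi$.

By the argument of Lemma 4.3, this family contains $I$, its minimal members are strict subsets of $I$, and it has a minimal member iff the sentence is false. By Lemma A.1, $X_I$ is a cause iff the sentence is true. By F6, causality is 2EXPSPACE-hard. ∎
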